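# Asymptotically Optimal Linear Bandits with Adversarial Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal asymptotic regret of stochastic linear bandits with finitely many actions when an adversary decides in each round which actions are available. The leading constant is the value of a convex program in which exploration must be allocated in the order the action sets arrive. One anytime algorithm attains this constant, attains the known optimal constants for fixed and i.i.d. action sets, and has worst-case regret $O(d\sqrt n\log n)$. This removes the assumption of a fixed action set from the guarantees of Kirschner, Lattimore, Vernade and Szepesvári. As applications, we obtain the exact constant for Gaussian sleeping bandits and the sharp dependence of the asymptotic regret on the dimension and the smallest gap.

## 1 Introduction

In round $t$ of a linear bandit with changing action sets, the learner is offered a finite *menu* $A_t\subset\mathbb R^d$. It picks $x_t\in A_t$ and receives $y_t=\langle x_t,\theta\rangle+\epsilon_t$, where $\theta$ is unknown and $\epsilon_t$ is noise. Its regret after $n$ rounds is
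$$R_n=\mathbb E\Big[\sum_{t=1}^n\max_{x\in A_t}\langle x-x_t,\theta\rangle\Big].$$

A *worst-case* bound controls $R_n$ uniformly in $\theta$. An *asymptotic* bound fixes $\theta$ and asks for the smallest coefficient of $\log n$. Worst-case bounds have long been available for menus chosen by an adversary. To our knowledge, the exact asymptotic coefficient has been known only for menus that are fixed or generated by a fixed stochastic model.

For a fixed menu, the optimal coefficient $c^*$ goes back to Graves and Lai (1997). It was attained by Lattimore and Szepesvári (2017), Combes et al. (2017) and Degenne et al. (2020). Our starting point is the work of Kirschner et al. (2021). They showed that a form of information-directed sampling (IDS) simultaneously has regret $(c^*+o(1))\log n$, $O(d\sqrt n\log n)$ and $O(d^3\Delta_{\min}^{-1}\log^2n)$, where $\Delta_{\min}$ is the smallest gap. Ren et al. (2024) combined asymptotic and near-minimax optimality using few batches. Hao et al. (2020) and Tirinzoni et al. (2020) settled the asymptotics for i.i.d. menus from a finite family. The general theories of Dong and Ma (2023) and Wagenmaker and Foster (2023) also assume a fixed stochastic environment. For adversarial menus, LinUCB has worst-case regret $O(d\sqrt n\log n)$ and polylogarithmic gap-dependent regret (Abbasi-Yadkori et al., 2011). Worst-case rates in that model have been refined by Li et al. (2019) and Jin (2026). Without linear structure the model is the sleeping bandit, whose logarithmic regret Kleinberg et al. (2010) determined up to a constant factor.

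**Contributions.** We identify the optimal coefficient $c_{\rm adv}$ for adversarial menus. The lower bound uses a deterministic sequence of menus, and the upper bound holds against adaptive adversaries. The algorithm is told neither the horizon nor the family of menus, and it is also optimal when the menus are i.i.d. With a single menu it recovers all three bounds of Kirschner et al., with $d^2$ in place of $d^3$ and without their assumption that the optimal action is nonzero. The algorithm is not IDS: it explores on behalf of menus that may arrive later. We show that allocating optimally for the current menu alone can lose a factor of order $d$.

**Notation.** We write $\|v\|_V^2=\langle v,Vv\rangle$, $\mathbf 1_d$ for the identity matrix, and $f_t=1+\log t$. An *allocation* on a menu $A$ is a vector $a\in\mathbb R_{\ge0}^A$, and $V(a)=\sum_xa(x)xx^\top$. The infimum of an empty set is $\infty$. Ties are broken by fixed measurable rules.

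### 1.1 Setting

Let $\mathcal A$ be a family of $m$ finite nonempty subsets of the Euclidean unit ball. The adversary chooses $A_t\in\mathcal A$ knowing $\theta$ and the past. The parameter belongs to a known convex polyhedron $\mathcal M$, which may be bounded or all of $\mathbb R^d$. The noise is conditionally $1$-subgaussian in the upper bounds and independent standard Gaussian in the lower bound.

Let $x_A^*$ be the best action in $A$, let $\Delta_A(x)=\langle x_A^*-x,\theta\rangle$, and extend $\Delta_A$ linearly to allocations. The smallest positive gap over all menus is $\Delta_{\min}$. Except in Theorems 2 and 3, we assume that each $x_A^*$ is unique. The *alternatives* for $A$, and the information that a matrix $V$ carries against them, are
$$\mathcal C_A=\{\nu\in\mathcal M:\langle x-x_A^*,\nu\rangle\ge0\text{ for some }x\in A\setminus\{x_A^*\}\},\qquad I_A(V)=\inf_{\nu\in\mathcal C_A}\tfrac12\|\nu-\theta\|_V^2 .$$
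The function $I_A$ is monotone, positively homogeneous and superadditive. An alternative is *strict* if it makes $x_A^*$ suboptimal in $A$.

**Asymptotic Lower Bound.** A *joint plan* assigns an allocation $\alpha_A$ to each menu. The constant for i.i.d. menus is
$$c_{\rm iid}=\inf_\alpha\sum_{A}\Delta_A(\alpha_A)\quad\text{s.t.}\quad I_A\Big(\sum_{A'}V(\alpha_{A'})\Big)\ge1\ \text{ for all }A.\tag{1}$$
This program lets every menu use information from every other. An adversary can prevent that by withholding menus.

An *order* is a nonempty list $\sigma$ of distinct menus. We write $A(\sigma)$ for its last menu, and $\tau\preceq\sigma$ if the order $\tau$ is a prefix of $\sigma$, possibly equal to it. A *sequential plan* assigns to each order an allocation $\alpha_\sigma$ on $A(\sigma)$. With $V_\sigma=\sum_{\tau\preceq\sigma}V(\alpha_\tau)$, define
$$c_{\rm adv}=\inf_\alpha\ \max_\sigma\sum_{\tau\preceq\sigma}\Delta_{A(\tau)}(\alpha_\tau)\quad\text{s.t.}\quad I_{A(\sigma)}(V_\sigma)\ge1\ \text{ for all }\sigma.\tag{2}$$
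The objective value of a plan is its *cost*. Kirschner et al. view $c^*$ as a covering program. In (2) the covering constraints arrive one at a time, as in online covering (Buchbinder and Naor, 2009).

Both programs are convex, and both equal $c^*$ when $m=1$. Both are feasible, because the all-ones allocation on $A$ satisfies
$$I_A\Big(\sum_{x\in A}xx^\top\Big)\ge\Delta_{\min}^2/4.\tag{3}$$
Indeed, each $\nu\in\mathcal C_A$ has $\langle x-x_A^*,\nu-\theta\rangle\ge\Delta_{\min}$ for some $x\in A$. Following a feasible sequential plan along an order of length $m$ gives a feasible joint plan, so $c_{\rm iid}\le c_{\rm adv}$. Passing to a subfamily cannot increase $c_{\rm adv}$.

A deterministic sequence $\omega\in\mathcal A^{\mathbb N}$ is *recurrent* if it contains every menu infinitely often. A policy is *consistent* if $R_n(\nu,\omega)=O(n^p)$ for every $\nu\in\mathcal M$, recurrent $\omega$ and $p>0$. Let
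$$\mathcal S_\sigma=\{\nu:\langle x_A^*,\nu-\theta\rangle=0\text{ for all }A\text{ in }\sigma\}.$$
We call $\theta$ *non-degenerate* if, for each $\sigma$, the strict alternatives in $\mathcal C_{A(\sigma)}\cap\mathcal S_\sigma$ are dense in that set. This always holds when $\mathcal M=\mathbb R^d$, since multiplying $\nu-\theta$ by a factor above one makes an alternative strict.

**Theorem 1 (Lower bound).** *Let $\theta$ be non-degenerate. For every consistent policy, even one that knows $\mathcal A$, there is a recurrent sequence $\omega$ with*
$$\limsup_{n\to\infty}\frac{R_n(\theta,\omega)}{\log n}\ge c_{\rm adv}.$$
*Moreover, $\liminf_n\max_\omega R_n(\theta,\omega)/\log n\ge c_{\rm adv}$.*

The proof is in Appendix A.

## 2 Asymptotically Optimal Layered Exploration

Program (2) describes a game in which each menu arrives once and stays as long as the learner needs. In the bandit problem, menus leave without warning and return when more information is required. We therefore divide the required information into *layers* and play a separate copy of the game on each. Different layers may meet the menus in different orders. Their contributions still add up, because $I_A$ is superadditive.

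> **Algorithm 1: Layered exploration.** In round $t$, observe $A_t$. If $t=1$, create a joint layer as the *reserve*.
>
> While the active layers have total size less than $\log t$:
> - if the reserve is complete, activate it and create a new joint layer as the reserve;
> - otherwise, create and activate a sequential layer.
>
> Then apply the first rule that fits.
> 1. **Fallback.** If at least $f_t^2$ exploration rounds have occurred, play LinUCB.
> 2. **Job.** If $A_t$ has a job in progress, or can start one, make the next pull of that job.
> 3. **Exploitation.** If an action satisfies (E) below, play it.
> 4. **Top-up.** Play the next action of $A_t$ in a cyclic order kept for this menu.
>
> Job and top-up rounds are the *exploration rounds*.

**Layers.** The $\ell$-th layer created has size $\ell$. Its *family* consists of the menus seen when it is created. At that time it receives a plan, which never changes.

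Let $N_\ell$ be the largest $N\in\{0,\dots,\ell\}$ such that the actions with at least $N$ exploration samples span all actions seen so far. If $N_\ell\ge1$, choose a basis among them and a vector $\tilde\theta$ that matches the empirical mean of each basis action. Solve (1) for a joint layer, or (2) for a sequential layer, using the layer's family and $\tilde\theta$ in place of $\theta$. Restrict all entries of the plan to $[0,N_\ell^{1/4}]$. If $N_\ell=0$ or the restricted program is infeasible, use the zero plan.

**Jobs.** Layer $\ell$ has one job for each menu $A$ in its family. The job pulls each $x\in A$ exactly $\lfloor\ell a(x)\rfloor+1$ times, and it pauses whenever $A$ is not offered.

- On a joint layer, $a=\alpha_A$. The layer is *complete* when all its jobs are finished.
- On a sequential layer, $a=\alpha_\sigma$, where $\sigma$ lists the menus that have already finished on this layer, in order, followed by $A$. A job may start only if no other job on the layer is in progress.

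Each menu works on at most one job at a time, and chooses the oldest layer on which it can start. Interrupted jobs can therefore block at most $m-1$ layers from any given menu.

**Exploitation Condition.** Let $V_t=\mathbf 1_d+\sum x_sx_s^\top$ and $\hat\theta_t=V_t^{-1}\sum x_sy_s$, with sums over the exploration rounds before $t$. Define
$$\rho_t(V)=\sqrt{2\log(tf_t^2)+\log\det V}+f_t^{1/4}.$$
The learner may exploit an action $x$ if
$$x\text{ is optimal in }A_t\text{ for every }\nu\in\mathcal M\text{ with }\|\nu-\hat\theta_t\|_{V_t}\le\rho_t(V_t).\tag{E}$$
This test follows Kirschner et al., as does the device of discarding exploitation data to keep $\log\det V_t$ small. LinUCB forms $V_t'$ and $\hat\theta_t'$ in the same way from the fallback rounds. It maximizes $\langle x,\hat\theta'_t\rangle+\rho_t(V'_t)\|x\|_{(V_t')^{-1}}$ over $A_t$.

By Theorem 2 of Abbasi-Yadkori et al. (2011), for each $u\ge0$, with probability at least $1-e^{-u}$,
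$$\|\hat\theta_t-\theta\|_{V_t}\le\sqrt{2u+\log\det V_t}+\|\theta\|\quad\text{for all }t.\tag{4}$$
The same holds for the primed quantities. Once $f_t^{1/4}\ge\|\theta\|$, each confidence ellipsoid therefore misses $\theta$ in round $t$ with probability at most $1/(tf_t^2)$. These probabilities sum to at most $2$.

**Computational Complexity.** The algorithm solves $O(\sqrt{\log n})$ convex programs in $n$ rounds. Program (2) has fewer than $e\,m!$ orders, so it is expensive when there are many menus. For $\mathcal M=\mathbb R^d$, the test (E) and the LinUCB step take $O(|A_t|d^2)$ operations.

### 2.1 Regret Bounds

We first give two finite-time bounds, inherited from LinUCB. They hold for every adversary, $n\ge2$ and $\theta\in\mathcal M$ with $\|\theta\|\le1$. Their constants are universal.

**Theorem 2 (Worst-case regret).** *Algorithm 1 satisfies $R_n=O(d\sqrt n\log n)$.*

**Theorem 3 (Gap-dependent regret).** *Algorithm 1 satisfies $R_n=O(d^2\Delta_{\min}^{-1}\log^2n)$.*

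*Proof of Theorems 2 and 3.* Gaps are at most $2$, and there are at most $\min(n,f_n^2+1)$ exploration rounds. Rounds in which an ellipsoid misses $\theta$ contribute $O(1)$ in expectation. The remaining exploitation rounds have no regret.

Each remaining fallback round has regret $r_t\le2\rho_t(V_t')\|x_t\|_{(V_t')^{-1}}$, where $\rho_t(V_t')^2=O(d\log n)$. The elliptic potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives $\sum\|x_t\|^2_{(V_t')^{-1}}\le2d\log(1+n)$ over fallback rounds. Hence $\sum r_t^2=O(d^2\log^2n)$. Cauchy–Schwarz gives Theorem 2, and $r_t\le r_t^2/\Delta_{\min}$ gives Theorem 3. ∎

For $\|\theta\|>1$ the same argument applies after finitely many rounds. Algorithm 1 is thus consistent on all of $\mathcal M$.

For the asymptotic bound, call an adversary *spanning* if, almost surely, every action it offers lies in the span of the actions it offers infinitely often. Every recurrent sequence is spanning, however rarely its menus return. Call an adversary *mixing* if, almost surely, it offers each menu of $\mathcal A$ at least $\log^3t$ times in $(t,2t]$ for all large $t$. Examples are i.i.d. menus with support $\mathcal A$ and irreducible Markov chains on $\mathcal A$.

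**Theorem 4 (Asymptotic regret).** *Algorithm 1 has the following guarantees.*

*(a) Against every spanning adversary, $\limsup_nR_n/\log n\le c_{\rm adv}$.*

*(b) Against every mixing adversary, $\limsup_nR_n/\log n\le c_{\rm iid}$.*

*(c) Suppose every menu spans $\mathbb R^d$ and the algorithm treats all of $\mathcal A$ as seen from the start. Then the bound is uniform over all adversaries:*
$$\limsup_{n\to\infty}\ \sup_{\text{adversaries}}\frac{R_n}{\log n}\le c_{\rm adv}.$$

By Theorem 1, the constants in (a) and (c) are optimal at every non-degenerate $\theta$.

*Proof sketch (the complete proof is in Appendix B).* Late layers have accurate plans. Whichever order it meets, layer $\ell$ then costs at most $(c_{\rm adv}+o(1))\ell$, and the sizes sum to $(1+o(1))\log n$. When a menu reaches the test, all but boundedly many layers supply it with information nearly equal to their size. The shortfall is $o(\log n)$, so by (3) the top-ups are negligible. Against a mixing adversary the reserve is eventually always complete in time, and all late layers are joint.

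## 3 Examples

The first example sharpens the bounds of Kleinberg et al. (2010) to an exact constant in the Gaussian case. It also shows that (1) and (2) can differ greatly.

**Proposition 5 (Sleeping bandits).** *Let $\mathcal A$ consist of all nonempty subsets of $\{e_1,\dots,e_d\}$, let $\mathcal M=\mathbb R^d$, and let $\theta_1>\dots>\theta_d$. Then $c_{\rm iid}=0$ and*
$$c_{\rm adv}=\sum_{j<i}\frac{2(\theta_j-\theta_{j+1})}{(\theta_j-\theta_i)^2}.$$

*Proof.* Singleton menus provide free information, so $c_{\rm iid}=0$. Put $n_{ji}=2/(\theta_j-\theta_i)^2$.

For the lower bound, take the order whose $j$-th menu is $\{e_j,\dots,e_d\}$. Let $a_{ji}$ be the total weight on $e_i$ after $j$ menus, with $a_{0i}=0$. For $j<i$, the alternative that raises $\theta_i$ to $\theta_j$ forces $a_{ji}\ge n_{ji}$. By summation by parts, the cost on $e_i$ is
$$\sum_{j<i}(\theta_j-\theta_i)(a_{ji}-a_{j-1,i})=\sum_{j<i}(\theta_j-\theta_{j+1})a_{ji}.$$

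For the upper bound, suppose a menu with best action $e_j$ arrives. Put weight $\lambda$ on $e_j$. Raise the total weight of each other $e_i$ in the menu to $(1+\varepsilon)n_{ji}$ if it is lower. Total weights $a_i,a_j$ give information $(\theta_j-\theta_i)^2/(2/a_i+2/a_j)$ against $\{\nu_i\ge\nu_j\}$, so this plan is feasible for large $\lambda$.

For $r<i$, the menus whose best index is at most $r$ put total weight at most $(1+\varepsilon)n_{ri}$ on $e_i$. Since $\theta_j-\theta_i=\sum_{j\le r<i}(\theta_r-\theta_{r+1})$, the cost on $e_i$ is at most $(1+\varepsilon)\sum_{r<i}(\theta_r-\theta_{r+1})n_{ri}$. Let $\varepsilon\to0$. ∎

Next we find how large $c_{\rm adv}$ can be, whatever the number of menus. The bound on $c_{\rm iid}$ parallels the fixed-menu bound $c^*=O(d/\Delta_{\min})$ of Lee et al. (2021). The rest of the proof borrows determinant doubling from Abbasi-Yadkori et al. (2011) and geometrically growing features from Li et al. (2019).

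**Proposition 6 (Dependence on the gap).** *Let $\mathcal M$ lie in the unit ball and let $\Delta=\Delta_{\min}\le1/4$. Then*
$$c_{\rm iid}\le\frac{4d}\Delta,\qquad c_{\rm adv}=O\Big(\frac d\Delta\log\frac1\Delta\Big).$$
*For each $d\ge2$ and $\Delta\le1/4$, some such non-degenerate instance has $c_{\rm adv}\ge\frac{3(d-1)}{2\Delta}\lfloor\log_2\frac1{2\Delta}\rfloor$.*

*Proof.* For a suboptimal $x\in A$, write $v=x-x_A^*$. Putting weight $2a$ on both $x$ and $x_A^*$ costs $2a\Delta_A(x)$ and adds at least $avv^\top$ to the design matrix. Call this *buying $a$ units of $v$*. If $\langle v,\nu\rangle\ge0$, then $\|\nu-\theta\|_W\ge\Delta_A(x)/\|v\|_{W^{-1}}$.

The Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1) gives a distribution $\pi$ on the vectors $v/\sqrt{\Delta_A(x)}$ under which each has squared $V(\pi)^{-1}$-norm at most $d$. Here the inverse is taken on their span. Buy $2d\pi(A,x)/(\Delta\cdot\Delta_A(x))$ units of each $v$. The matrix $W=\sum avv^\top$ satisfies $\|v\|^2_{W^{-1}}\le\Delta_A(x)^2/2$. This is a feasible joint plan of cost $4d/\Delta$.

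For a sequential plan, start with $W=\mathbf 1_d$. While the current menu has an action with $\|v\|_{W^{-1}}^2>\Delta_A(x)^2/6$, buy $a=\|v\|_{W^{-1}}^{-2}$ units and add $avv^\top$ to $W$. Each purchase costs at most $12/\Delta$ and doubles $\det W$. After $s$ purchases, bounding the determinant by the trace gives $2^s\le(1+24s/(d\Delta^2))^d$. Hence $s=O(d\log(1/\Delta))$ along every order. When the loop stops, every $\nu\in\mathcal C_A$ has $\|\nu-\theta\|_W^2\ge6$. The initial identity contributes at most $4$, so the plan is feasible.

For the lower bound, let $\mathcal M$ be the unit $\ell_1$ ball, $\theta=e_1/2$ and $J=\lfloor\log_2\frac1{2\Delta}\rfloor$. Use the menus
$$\{0,\ -2\Delta e_1+2^r\Delta e_i\},\qquad 2\le i\le d,\quad1\le r\le J.$$
The optimal action is always $0$, and each $\mathcal C_A$ is convex and contains a strict alternative. So $\theta$ is non-degenerate. Order the menus by increasing $r$. Fix $i$, and let $a_r$ be the weight on the nonzero action of menu $(i,r)$. The alternative $\theta+2^{-r}e_i$ forces $\frac12\Delta^2\sum_{s\le r}4^{s-r}a_s\ge1$. Summing over $r$ gives $\Delta\sum_sa_s\ge3J/(2\Delta)$. Now sum over $i$. ∎

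Call a feasible sequential plan *myopic* if each $\alpha_\sigma$ is a cheapest way to satisfy the constraint for $\sigma$, given the earlier allocations. This is what results from solving the fixed-menu program again whenever the menu changes.

**Proposition 7 (Myopic plans).** *Let $D$ be a power of two. There is an instance in dimension $D+1$ on which every myopic plan costs at least $\frac{3D}8c_{\rm adv}>0$.*

*Proof.* Take orthogonal vectors $h_1,\dots,h_D\in\{\pm1\}^D$, and put $g=1/(4D2^D)$ and $b=\sqrt{2g}/D$. Let $\mathcal M=\{1\}\times\mathbb R^D$ and $\theta=(1,0)$. Menu $i$ contains $0$, the action $z_i=(-g,bh_i)$, and the shared actions $u_l=(-1,e_l)$ for $l\le D$. Halving the actions and doubling the parameters puts this instance in our setting.

Every alternative $(1,w)$ has $\|w\|^2\ge gD/2$. Weight $4/(gD)$ on each shared action in the first menu therefore satisfies all constraints, and $c_{\rm adv}\le4/g$.

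Present the menus in the order $1,\dots,D$. Let $P_i$ be the cost spent on shared actions through step $i$, with $P_0=0$, and let $Q_i$ be the cost spent on $z_i$. The alternative $w=gh_i/(bD)$ forces $Q_i+P_i/2\ge2/g$. In particular $c_{\rm adv}>0$.

Weight $2$ on each $u_l$ and $2/g^2$ on $z_i$ always suffices at step $i$. A myopic plan thus has $P_i-P_{i-1}+Q_i\le2D+2/g$. Together these inequalities give $P_i\le2P_{i-1}+4D$, so $P_i\le1/g$. Hence $Q_i\ge3/(2g)$ for all $i$, and the total cost is at least $3D/(2g)$. ∎

## 4 Conclusion

Exact asymptotic optimality does not require a fixed or random action set. Program (2) gives the optimal constant against an adversary. One algorithm attains it while keeping the optimal constants for fixed and i.i.d. menus and the finite-time bounds of LinUCB.

Our asymptotic results assume finitely many actions and a unique best action in each menu. We give no rate for the lower-order term, and we prove uniformity over adversaries only under the conditions of Theorem 4(c). It is open whether (2) can be approximated in time polynomial in the number of menus, and whether some information gain makes IDS itself attain $c_{\rm adv}$.

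## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- N. Buchbinder, J. Naor. Online primal-dual algorithms for covering and packing. Mathematics of Operations Research, 2009.
- R. Combes, S. Magureanu, A. Proutiere. Minimal exploration in structured stochastic bandits. NeurIPS, 2017.
- R. Degenne, H. Shao, W. Koolen. Structure adaptive algorithms for stochastic bandits. ICML, 2020.
- K. Dong, T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. ICLR, 2023.
- T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM Journal on Control and Optimization, 1997.
- B. Hao, T. Lattimore, C. Szepesvári. Adaptive exploration in linear contextual bandit. AISTATS, 2020.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
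- J. Kirschner, T. Lattimore, C. Vernade, C. Szepesvári. Asymptotically optimal information-directed sampling. COLT, 2021.
- R. Kleinberg, A. Niculescu-Mizil, Y. Sharma. Regret bounds for sleeping experts and bandits. Machine Learning, 2010.
- T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang, X. Zhang. Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. ICML, 2021.
- Y. Li, Y. Wang, Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.
- X. Ren, T. Jin, P. Xu. Optimal batched linear bandits. ICML, 2024.
- A. Tirinzoni, M. Pirotta, M. Restelli, A. Lazaric. An asymptotically optimal primal-dual incremental algorithm for contextual linear bandits. NeurIPS, 2020.
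- A. Wagenmaker, D. Foster. Instance-optimality in interactive decision making: toward a non-asymptotic theory. COLT, 2023.

## Appendix A. Lower Bound: Proof of Theorem 1

In both appendices, $C$ denotes constants that depend only on $\theta$, $\mathcal A$ and $\mathcal M$.

**Lemma 8 (Finitely many alternatives).** *Let $\theta$ be non-degenerate and $0\le c<c_{\rm adv}$. There are finite sets $F_A\subset\mathcal C_A$ of strict alternatives with the following property. Every sequential plan with $\frac12\|\nu-\theta\|_{V_\sigma}^2\ge1$ for all $\sigma$ and $\nu\in F_{A(\sigma)}$ costs more than $c$.*

*Proof.* For each $\sigma$, choose a countable set of strict alternatives that is dense in $\mathcal C_{A(\sigma)}\cap\mathcal S_\sigma$. Enumerate the resulting constraints. If the lemma fails, then for each $i$ some plan of cost at most $c$ satisfies the first $i$ of them.

The entries of these plans on suboptimal actions are at most $c/\Delta_{\min}$, so they converge along a subsequence to some $\bar\alpha$. Entries on optimal actions contribute nothing to $\|\nu-\theta\|^2_{V_\sigma}$ when $\nu\in\mathcal S_\sigma$. By density, $\bar\alpha$ satisfies the constraint for $\sigma$ at every $\nu\in\mathcal C_{A(\sigma)}\cap\mathcal S_\sigma$.

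Fix $\varepsilon>0$. Consider the plan with entries $\bar\alpha+\varepsilon$ on suboptimal actions and $\lambda$ on optimal ones. We claim that it is feasible for some $\lambda$. Otherwise there are an order $\sigma$, values $\lambda\to\infty$ and alternatives $\nu_\lambda\in\mathcal C_{A(\sigma)}$ that violate its constraint.

Form the vectors $(\langle x,\nu_\lambda-\theta\rangle)_x$, indexed by the actions in the menus of $\sigma$. They are bounded, and their coordinates at optimal actions tend to zero. The set $\mathcal C_{A(\sigma)}$ is a finite union of polyhedra, so its image under this affine map is closed. A limit point is therefore the image of some $\nu\in\mathcal C_{A(\sigma)}\cap\mathcal S_\sigma$, against which $\bar\alpha+\varepsilon$ gives information at most $1$.

But $\bar\alpha$ alone gives at least $1$. The added weight gives at least $\varepsilon\Delta_{\min}^2/2$ more, because $\langle x,\nu-\theta\rangle\ge\Delta_{\min}$ for some suboptimal $x\in A(\sigma)$. This proves the claim. Hence $c_{\rm adv}\le c+C\varepsilon$ for every $\varepsilon$, a contradiction. ∎

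*Proof of Theorem 1.* We may assume $c_{\rm adv}>0$. Fix $c\in(0,c_{\rm adv})$ and $p\in(0,1/2)$. Take the sets of Lemma 8, and let $F=\{\theta\}\cup\bigcup_AF_A$.

**Making consistency uniform.** Give $\mathcal A^{\mathbb N}$ the product topology. The recurrent sequences form a dense $G_\delta$ set. By consistency, it is covered by the closed sets
$$\{\omega:R_n(\nu,\omega)\le Bn^p\text{ for all }n\text{ and all }\nu\in F\},\qquad B\in\mathbb N.$$
By Baire's theorem, every finite word of menus therefore extends to a word $w$ such that one of these sets contains *all* continuations of $w$. Fix such $w$ and $B$.

**Extracting a plan.** For large $n$ put $T=\lfloor(n-|w|)/m\rfloor$. Given an order $\sigma$, present $w$ and then each menu of $\sigma$ for $T$ consecutive rounds. Let $\alpha_\sigma(x)$ be the expected number of pulls of $x$ in the last of these blocks, under $\theta$. The policy cannot see future menus. Hence, for $\tau\preceq\sigma$, the expected pulls in the block ending $\tau$ are $\alpha_\tau$.

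Fix $\sigma$ and $\nu\in F_{A(\sigma)}$, and consider the history through the last block. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_\nu)\le\tfrac12\|\nu-\theta\|_{V_\sigma}^2+\tfrac12|w|\,\|\nu-\theta\|^2.$$
Let $E$ be the event that $x^*_{A(\sigma)}$ is pulled fewer than $T/2$ times in that block. Let $\delta>0$ be the smaller of $\Delta_{\min}$ and the gap of $x^*_{A(\sigma)}$ under $\nu$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that $\mathbb P_\theta(E)+\mathbb P_\nu(E^c)\ge\frac12e^{-\mathrm{KL}}$. Thus
$$2Bn^p\ge\frac{\delta T}2\big(\mathbb P_\theta(E)+\mathbb P_\nu(E^c)\big)\ge\frac{\delta T}4e^{-\mathrm{KL}}.$$
For large $n$, this gives $\frac12\|\nu-\theta\|_{V_\sigma}^2\ge(1-2p)\log n$ for all of the finitely many pairs $(\sigma,\nu)$.

Apply Lemma 8 to $\alpha/((1-2p)\log n)$. For every large $n$, some continuation of $w$ then has
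$$R_n(\theta,\omega)>c(1-2p)\log n.$$
Letting $c\uparrow c_{\rm adv}$ and $p\downarrow0$ proves the second claim.

**A single sequence.** The initial word was arbitrary. So for each rational $c'<c_{\rm adv}$ and each $n_0$, the open set
$$\{\omega:R_n(\theta,\omega)>c'\log n\text{ for some }n\ge n_0\}$$
is dense. By Baire's theorem, some recurrent sequence belongs to all these sets. ∎

## Appendix B. Asymptotic Regret: Proof of Theorem 4

Two random variables summarize the noise. Let $\xi$ be the least $u\ge0$ for which (4) holds, so that $\mathbb P(\xi>u)\le e^{-u}$.

Let $S_{x,r}$ be the sum of the noise in the first $r$ exploration pulls of $x$, or in all of them if there are fewer. Let $K$ be the least positive integer such that $|S_{x,r}|\le r^{2/3}$ for all $x$ and all $r\ge K$. Conditional subgaussianity gives $\mathbb P(|S_{x,r}|>r^{2/3})\le2e^{-r^{1/3}/2}$. Hence $\mathbb E[(K+\xi)^2]\le C$ for every adversary.

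**Lemma 9 (Accurate plans).** *For each $\varepsilon\in(0,1)$ there is a deterministic $\bar N(\varepsilon)$ with the following property. If $N_\ell\ge\max(K,\bar N(\varepsilon))$, then under $\theta$ the plan of layer $\ell$ satisfies its constraints with $1-\varepsilon$ in place of $1$. Its cost under $\theta$ exceeds the value of its program, (1) or (2) for its family, by at most $\varepsilon$.*

*Proof.* Write $N=N_\ell$. There are finitely many possible bases, so $N\ge K$ implies $|\langle x,\tilde\theta-\theta\rangle|\le CN^{-1/3}$ for all actions in the family. For large $N$, the two parameters therefore have the same best actions and the same sets $\mathcal C_A$.

Consider any plan with entries at most $N^{1/4}$. Its costs under the two parameters differ by at most $CN^{-1/12}$. For each constraint, the two values of $\sqrt{2I_A(V)}$ differ by at most $\|\tilde\theta-\theta\|_V\le CN^{-5/24}$, unless both are infinite.

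Take a plan that is feasible for $\theta$ and within $\varepsilon/4$ of optimal. Scale it up slightly, so that all constraints hold strictly and it remains within $\varepsilon/2$ of optimal. For large $N$ it is feasible in the restricted program for $\tilde\theta$. The two error bounds now give both claims. There are finitely many subfamilies, so one threshold serves all of them. ∎

*Proof of Theorem 4.* Let $L_t$ be the number of layers in round $t$, and let $H_t$ be the total size of the active ones. The reserve and the most recently activated layer each have size at most $L_t$. Therefore
$$\log t\le H_t\le\tfrac12L_t(L_t+1)\le\log t+2L_t,\qquad\text{and so}\qquad\sqrt{\log t}\le L_t\le C\sqrt{f_t}.\tag{5}$$

A menu reaches the test (E) only if it has no job in progress and cannot start one. This gives the following fact.

**(F)** *When $A$ reaches the test, it has finished its job on every layer whose family contains $A$, except for at most $m-1$ sequential layers occupied by other menus.*

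**Step 1: Failed tests.** Suppose round $t$ is a top-up on $A$. Then $x_A^*$ does not satisfy (E), so the ellipsoid contains some $\nu\in\mathcal C_A$. The limit on exploration rounds gives $\log\det V_t\le D_t:=d\log(2+f_t^2)$. By (4) and the triangle inequality,
$$I_A(V_t)\le U_t:=\tfrac12\Big(\sqrt{2\log(tf_t^2)+D_t}+f_t^{1/4}+\sqrt{2\xi+D_t}+\|\theta\|\Big)^2.\tag{6}$$
We always have $U_t\le C(f_t+\xi)$. Also $U_t=(1+o(1))\log t$, uniformly over bounded $\xi$.

**Step 2: Crude bounds.** If $q$ full top-up cycles on $A$ precede that round, then (3) and (6) give $q\Delta_{\min}^2/4\le U_t$. So there are at most $C(f_n+\xi)$ top-ups by round $n$. Since $N_\ell\le\ell$, the number of job rounds is at most $C\sum_{\ell\le L_n}\ell^{5/4}\le Cf_n^{9/8}$.

A fallback in round $t$ therefore requires $f_t^2\le C(f_t^{9/8}+\xi)$. There is no fallback after some time $t_1(\xi)$, and the expected number of fallbacks is at most $C+\sum_te^{-f_t^2/C}<\infty$. By (4), exploitation rounds also have bounded expected regret. Writing $X_n$ for the sum of the gaps over exploration rounds up to $n$, we obtain
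$$R_n\le\mathbb E[X_n]+C.\tag{7}$$

The jobs on a sequential layer follow a single order. So for a layer of either type, its total regret is at most $\ell$ times the cost of its plan, plus $C$ for rounding. Every plan costs at most $CK$. This follows from Lemma 9 if $N_\ell\ge\max(K,\bar N(1/2))$, and from the bound on its entries otherwise. With (5) and the bound on top-ups,
$$X_n\le C(K+\xi)f_n.\tag{8}$$

**Step 3: Late layers.** Fix $\varepsilon\in(0,1)$. Let $\ell_0$ be the least index such that every layer $\ell\ge\ell_0$ has these properties:

- its family contains every menu that is ever offered;
- $N_\ell\ge\max(K,\bar N(\varepsilon))$;
- in case (b) only, it is joint.

We show that $\ell_0<\infty$ almost surely. The first property holds eventually because $\mathcal A$ is finite.

*Case (a).* Suppose a menu is offered infinitely often but finishes only finitely many jobs. After the last fallback, each appearance advances any job it has in progress or can start. So it eventually reaches the test whenever it is offered. This contradicts (F), since $L_t\to\infty$. Each job samples every action of its menu, so all actions offered infinitely often are sampled infinitely often. The adversary is spanning, and hence $N_\ell\to\infty$.

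*Case (b).* A mixing adversary is spanning, so only the third property remains. Suppose a layer of size at least $2$ is activated in a sufficiently late round $t$. The active size becomes at least $\log(t-1)+2\ge\log(2t)$, so the loop does not run again through round $2t$.

In $(t,2t]$ there are no fallbacks, and each menu is offered more than $f_{2t}^2+1$ times. Each menu therefore reaches the test. By (F), the reserve is complete when the loop next runs, so the next layer created is joint. Only one layer has size below $2$, so all late layers are joint.

*Case (c).* Here $\ell_0$ is bounded by a function of $\xi$, $K$ and $\varepsilon$ that does not depend on the adversary. Choose $t\ge t_1(\xi)$ such that $t>f_{2t}^2+1$ and $\sqrt{\log t}\ge m+\max(K,\bar N(\varepsilon))$. Some round in $(t,2t]$ reaches the test. By (F) and (5), every action in its menu has at least $\max(K,\bar N(\varepsilon))$ samples. That menu spans $\mathbb R^d$, so $\ell_0\le L_{2t}+1\le C\sqrt{f_{2t}}+1$.

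**Step 4: The sharp bound.** Put $c=c_{\rm iid}$ in case (b) and $c=c_{\rm adv}$ otherwise. Each plan with index at least $\ell_0$ costs at most $c+\varepsilon$. This follows from Lemma 9, using in cases (a) and (c) that both programs for any subfamily have value at most $c_{\rm adv}$. The job regret up to round $n$ is therefore at most
$$(c+\varepsilon)(\log n+2L_n)+CL_n+CK\ell_0^2.\tag{9}$$

Consider a top-up on $A$ in round $t$, preceded by $q$ full cycles. Take an active layer $\ell\ge\ell_0$ on which $A$ has finished. If it is joint, it is complete. If it is sequential, all jobs along some order ending in $A$ are finished. In either case, Lemma 9 shows that its pulls form a design matrix with $I_A\ge(1-\varepsilon)\ell$.

By (F) and (5), these layers have total size at least $\log t-mL_t-\ell_0^2$. Different layers and top-up cycles use disjoint rounds. Superadditivity, (3) and (6) thus give
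$$q\Delta_{\min}^2/4+(1-\varepsilon)(\log t-mL_t-\ell_0^2)\le U_t.\tag{10}$$

Fix $B$ and let $G=\{\max(\xi,K,\ell_0)\le B\}$. On $G$, apply (10) to the last top-up on each menu up to round $n$. This bounds the number of top-ups by $C\varepsilon\log n+o(\log n)$. Together with (9),
$$X_n\le(c+C\varepsilon)\log n+o(\log n)\quad\text{on }G,$$
where the remainder is deterministic and does not depend on the adversary. Off $G$ we use (8) and Cauchy–Schwarz. By (7),
$$\frac{R_n}{\log n}\le c+C\varepsilon+C\sqrt{\mathbb P(G^c)}+o(1).$$
By Step 3, $\mathbb P(G^c)\to0$ as $B\to\infty$, and in case (c) this convergence is uniform over adversaries. Letting $n\to\infty$, then $B\to\infty$, and finally $\varepsilon\to0$ proves all three claims. ∎
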